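# Distributed Centrality and Routing Cost Approximation Without Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic algorithms in the CONGEST model for two problems on a set $S$ of terminals: finding a node of minimum average distance to $S$, and finding a tree of minimum routing cost for $S$. For networks of polylogarithmic weighted diameter we determine how the running time, as a function of $|S|$, depends on the approximation ratio. For every fixed non-integer $\alpha>1$, finding an $\alpha$-approximately most central node takes $\tilde\Theta(|S|^{1/\lfloor\alpha\rfloor})$ rounds. The same holds for routing trees if $\alpha>2$. The lower bounds use unweighted networks with constant diameter and $O(|S|^2)$ nodes. In networks of any weighted diameter $D$, we compute a $(2+\varepsilon)$-approximate routing tree in $\tilde O(\sqrt{|S|}+D)$ rounds for fixed $\varepsilon>0$. The previous deterministic bound was $O(|S|+D)$, and randomized algorithms need only $O(D+\log n)$ rounds. When all $n$ nodes are terminals, the best ratio that a deterministic algorithm achieves in $D\cdot\operatorname{polylog}n$ rounds is $\Theta(\log n/\log\log n)$ for both problems.

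## 1 Introduction

A network that has to place a server, or to agree on a tree for routing, wants a choice that keeps the average distance small. The quality of one candidate node is easy to measure with one search and one aggregation. The difficulty is that there are many candidates, and their searches compete for the same links.

Dissler, Holzer and Wattenhofer [11] run searches and aggregations from all nodes of a set $S$ in $O(|S|+D)$ rounds. They apply this to centrality measures and, following Hochuli, Holzer and Wattenhofer [13], to minimum routing cost trees. Their applications are of two kinds. Searching from every terminal is deterministic and takes time linear in $|S|$. Searching from a random sample gives almost the same guarantee for routing trees in $O(D+\log n)$ rounds.

This leaves an exponential gap, and it is not clear whether the gap is real. A sample of logarithmic size that works always exists, and one might hope to find it by a standard derandomization. We show that this is impossible, even if an arbitrarily large constant ratio is acceptable. We also show that searching from every terminal is unnecessary. The deterministic complexity is a staircase, with exponents $1,\frac12,\frac13,\dots$ and steps at the integer ratios.

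### 1.1 Our Contribution

We consider three problems, defined formally in Section 2.1:

- *$S$-median* asks for a node of minimum average distance to $S$.
- *$S$-closeness* asks every node for its average distance to $S$.
- *$S$-MRCT* asks for a tree that minimizes the average distance between terminals.

Throughout, $D$ is the weighted diameter, and a tilde hides factors polylogarithmic in the number $n$ of nodes.

**Theorem 1.1.** *Fix a non-integer $\alpha>1$. On networks with $D\le\operatorname{polylog}n$, the deterministic round complexity of $\alpha$-approximating $S$-median, as a function of $|S|$, is $\tilde\Theta(|S|^{1/\lfloor\alpha\rfloor})$. If $\alpha>2$, the same is true for $S$-MRCT.*

This follows from an algorithm and a lower bound.

**Theorem 1.2.** *Let $h\ge2$ be an integer and $0<\varepsilon\le1$. There is a deterministic algorithm that approximates $S$-median and $S$-MRCT within $(1+\varepsilon)h$, and $S$-closeness within $(1+\varepsilon)(2h-1)$. If $h$ is even or $S=V$, it takes*
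$$O\big(h\,(\varepsilon^{-2}|S|^{1/h}\log n+D\log^2n)\big)$$
*rounds. Otherwise it takes $\tilde O(D(|S|^{1/h}+D))$ additional rounds.*

**Theorem 1.3.** *Fix an integer $h\ge1$ and a ratio $\alpha<h+1$. Every deterministic $\alpha$-approximation for $S$-median, $S$-closeness or $S$-MRCT needs, on infinitely many networks of constant weighted diameter,*

1. *$\Omega(|S|^{1/h}/\log n)$ rounds, where the networks are unweighted and $n=O(|S|^2)$;*
2. *$\Omega(n^{1/(2h)}/\log n)$ rounds, where the networks are unweighted and $S=V$;*
3. *$\Omega(n^{1/(2h-1)}/\log n)$ rounds, where the weights are bounded by a constant and $S=V$.*

*For $S$-closeness and odd $h$, these bounds hold for every fixed $\alpha<h+2$.*

For example, closeness can be approximated within $3+\varepsilon$ at all nodes in $\tilde O(\sqrt n+D)$ rounds. Ratio $3-\varepsilon$ needs $\Omega(n/\log n)$ rounds in weighted networks with constant $D$. At the other end of the trade-off we obtain the following.

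**Theorem 1.4.** *Let $S=V$. For each of the three problems, the best ratio achievable deterministically in $D\cdot\operatorname{polylog}n$ rounds is $\Theta(\log n/\log\log n)$.*

The obstacle is already present in the simplest local multi-aggregation, which is counting.

**Theorem 1.5.** *If $|S|$ is known, all nodes can deterministically estimate the number of terminals in their $k$-neighborhood within a factor $\alpha\ge1$ in $O(\lceil|S|/\alpha\rceil+k)$ rounds. For $k=3$ and $\alpha=o(|S|/\log n)$, this needs $\Omega(|S|/(\alpha\log n))$ rounds on unweighted networks with $n=O(|S|^2)$.*

Our algorithm replaces the random sample by a set of *landmarks*. Whenever a ball of radius $R$ contains a fixed fraction of the terminals, some landmark is within $(h-1)R$ of its center. Our lower bound attaches many copies of one sparse graph to a common set of nodes. We then replace each copy by a different graph that produces the same messages, so that the union contains a very central node.

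We do not settle the complexity at integer ratios, or the full trade-off for $S$-closeness. For $S=V$ and $\alpha>2$, our upper and lower exponents of $n$ for the median and for routing trees differ by a factor of at most two.

Theorem 1.2 is proved in Sections 3 and 4. The other theorems are proved in Section 5.

### 1.2 Related Work

**Local multi-aggregation.** We use the source detection algorithm of Lenzen and Peleg [15]. The idea of aggregating by reversing the schedule of a multi-source search is taken from [11, 13]. With randomness, neighborhood sizes can be estimated from small sketches, as shown by Cohen [9].

**Centrality.** Indyk [14] approximates the median within $1+\varepsilon$ by sampling. Eppstein and Wang [12] approximate closeness with additive error, and [11] gives a distributed version. Chechik, Cohen and Kaplan [8] obtain relative error $\varepsilon$ at all nodes from $O(\varepsilon^{-2}\log n)$ sampled searches.

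The closest earlier result is for sequential algorithms that query single distances in an $n$-point metric. There, ratio $2h$ is achievable deterministically with $O(n^{1+1/h})$ queries for $h\ge2$. Chang [7] proved that every smaller constant ratio needs $\Omega(n^{1+1/(h-1)})$ queries, and his paper gives the history of the upper bound. Like his, our hard instances hide a good center in a graph with small balls. His adversary does not apply to a network, in which every edge is known to its endpoints and messages are arbitrary. Our trade-off is also different, with ratio $h$ in place of $2h$.

**MRCT.** Wong [20] showed that some shortest path tree is a $2$-approximation. Wu et al. [21] gave a sequential approximation scheme, and the grouping of terminals in our Lemma 4.1 is in the spirit of their tree separators. The deterministic $O(|S|+D)$-round $2$-approximation and the randomized $O(D+\varepsilon^{-1}\log n)$-round $(2+\varepsilon)$-approximation are from [13]. The $\tilde\Omega(\sqrt n)$ lower bound of Das Sarma et al. [10] relies on large weights and does not apply when $D$ is small.

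**Derandomization.** Our landmarks come from a hierarchy of the kind introduced by Thorup and Zwick [19]. It is built from nearest lists and hitting sets as in [18]. That the radius grows by only one step per level resembles the clustering of Baswana and Sen [2]. We fix seeds bit by bit as in [16, 5]. The appendix combines parallel greedy covering [3] with small-bias vectors [17].

**Deterministic lower bounds.** Censor-Hillel, Khoury and Paz [4] separate deterministic from randomized CONGEST algorithms for detecting identical subgraphs. Deterministically counting distinct elements is hard in data streams [1]. Chakrabarti and Kale [6] extend this to large ratios with fooling sets for many players. Lemma 5.1 adapts their idea of replacing equal inputs one player at a time.

## 2 Model, Definitions and Problems

**Model.** The network is a connected undirected graph $G=(V,E,\omega)$ with $n\ge2$ nodes. Weights are positive integers bounded by a polynomial in $n$. Nodes have distinct IDs of $O(\log n)$ bits. Each node knows $n$, the smallest ID, the IDs of its neighbors and the weights of its edges. In each synchronous round it may send $b=\Theta(\log n)$ bits over each incident edge. Local computation is free. Logarithms have base two.

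We write $d(u,v)$ for the weighted distance, $d_T$ for distances in a tree $T$, and $D=\max_{u,v}d(u,v)$. The *$k$-neighborhood* of $v$ consists of the nodes within distance $k$ of $v$.

In $O(D)$ rounds the nodes can build a breadth-first tree, sum numbers over it and broadcast the result. A search from one node gives a bound $D'$ with $D\le D'\le2D$ in the same time. We use these operations without further mention.

An edge of weight $w$ can be treated as a path of $w$ unit edges, whose inner nodes are simulated by one endpoint. We call this *subdividing*. It costs no extra rounds.

### 2.1 Problem Statements

We are given a nonempty set $S\subseteq V$ of $s=|S|$ *terminals*, and each node knows whether it is a terminal. For a node $v$ and a subtree $T$ of $G$ that contains $S$, let
$$f(v)=\frac1s\sum_{z\in S}d(v,z),\qquad rc(T)=\frac1{s^2}\sum_{z,z'\in S}d_T(z,z').$$
For $S=V$, the closeness centrality of $v$ is $(n-1)/(nf(v))$.

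**Definition 2.1 ($S$-median).** In an $\alpha$-approximation, all nodes learn a node $u\in V$ with $f(u)\le\alpha\min_{v\in V}f(v)$.

**Definition 2.2 ($S$-closeness).** In an $\alpha$-approximation, every node $v$ outputs a number between $f(v)$ and $\alpha f(v)$.

**Definition 2.3 ($S$-MRCT).** In an $\alpha$-approximation, every node outputs its incident edges in a subtree $T$ that contains $S$, where $rc(T)$ is at most $\alpha$ times the minimum.

The triangle inequality gives the following.

**Fact 2.4.** *For all nodes $u,v$ we have $f(u)\le f(v)+d(u,v)$. A shortest path tree $T_u$ rooted in $u$ satisfies $rc(T_u)\le2f(u)$.*

## 3 Deterministic Landmarks

Fix $0<\delta<1$. Let $R(v)$ be the smallest radius such that at least $\delta s$ terminals are within distance $R(v)$ of $v$. A random sample of $O(\delta^{-1}\log n)$ terminals is likely to contain, for every $v$, a node within $R(v)$ of $v$. The next theorem is our deterministic substitute.

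**Theorem 3.1.** *For every integer $h\ge2$, Algorithm 1 computes a set $U\subseteq V$ with*
$$d(v,U)\le(h-1)R(v)\quad\text{for all }v\in V.$$
*If $h$ is even or $S=V$, then $|U|=O(h\delta^{-1}s^{1/h}\log n)$ and the algorithm takes $O(h(s^{1/h}\log n+D\log^2n))$ rounds. Otherwise it uses $\tilde O(s^{1/h})$ additional landmarks and $\tilde O(D(s^{1/h}+D))$ additional rounds.*

### 3.1 Aggregation over Nearest Lists

Let $A\subseteq V$, and let every node know whether it is in $A$. For a node $v$, order $A$ by distance from $v$ and break ties by ID. The *$\sigma$-list* of $v$ consists of the first $\sigma$ nodes in this order, or of all of $A$ if $|A|<\sigma$. A list with $\sigma$ entries is *full*.

**Fact 3.2 (Lenzen and Peleg [15]).** *In an unweighted network, all nodes can deterministically learn the entries of their $\sigma$-lists that are within distance $k$, together with these distances, in $O(\sigma+k)$ rounds.*

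By subdividing, this also holds with weights. With $k=D'$ it yields the complete lists.

**Lemma 3.3.** *Suppose every node holds an $O(\log n)$-bit integer for each entry of its $\sigma$-list. In $O(\sigma+D)$ rounds, every $a\in A$ can learn the sum of the integers held for it. In the same time, every $a\in A$ can announce a message to all nodes that list it.*

*Proof.* **Correctness:** Let $a\ne v$ be the $i$-th entry of $v$, and let $w$ follow $v$ on a shortest path to $a$. Every node that precedes $a$ in the order of $w$ also precedes it in the order of $v$. Hence $a$ is among the first $i$ entries of $w$. After exchanging lists with its neighbors, $v$ chooses such a $w$ as its parent for $a$. The nodes that list $a$ then form a tree rooted in $a$.

Node $v$ sends the sum of its subtree for $a$ in round $D'+\sigma+1-d(v,a)-i$. Its parent is closer to $a$ and has $a$ at a position at most $i$, so the parent sends later.

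**Runtime:** The quantity $d(v,a)+i$ increases strictly along the list of $v$. Thus $v$ sends at most one message per round, and $D'+\sigma$ rounds suffice. Announcements use the same schedule backwards. ∎

**Lemma 3.4.** *Let $8\le\sigma\le n$, and let the $\sigma$-lists for $A$ be known. In $O(D\log^2n)$ rounds one can deterministically select at most $32|A|\log n/\sigma$ nodes of $A$ such that every full list contains one of them.*

*Proof.* **Correctness:** We proceed in phases. Suppose $M>0$ nodes have a full list that contains no selected node. Let $p$ be the power of two in $[4/\sigma,8/\sigma)$. Identify IDs with elements of a field of size $2^w\ge\sigma$, where $w=O(\log n)$.

A seed is a pair $(y,y')$ of field elements. It samples $a\in A$ if the first $\log(1/p)$ bits of $ya+y'$ are zero. A uniform seed samples nodes pairwise independently with probability $p$. By Chebyshev's inequality it misses a given full list with probability at most $1/(p\sigma)\le1/4$. Therefore
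$$\Phi=\frac{2\cdot\#\{\text{remaining lists that are missed}\}}{M}+\frac{\#\{\text{sampled nodes}\}}{2p|A|}$$
has expectation at most $1$.

We fix the bits of the seed one by one without increasing the conditional expectation of $\Phi$. For both values of the next bit, every node counts the completions of the seed that miss its list, and those that sample the node itself. The global sums of these counts determine the better value.

The final seed has $\Phi\le1$. It samples at most $16|A|/\sigma$ nodes, which we select, and misses at most $M/2$ lists. After $\lfloor\log n\rfloor+1\le2\log n$ phases no list remains.

**Runtime:** Each phase fixes $O(\log n)$ bits, and each bit needs a constant number of global sums of $O(\log n)$-bit integers. ∎

The last tool is needed only when $h$ is odd and $S\ne V$. We prove it in the appendix.

**Lemma 3.5.** *Let $2\le\sigma\le n$. In $\tilde O(D(\sigma+D))$ rounds one can deterministically compute a set $A\subseteq V$ of size $O(s\log^4n/\sigma)$ with the following property. For every node $v$ and integer $j\ge0$, fewer than $\sigma$ terminals $z$ satisfy $d(z,v)\le j<d(z,A)$.*

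### 3.2 Algorithm for Landmarks

The algorithm repeatedly shrinks a set of nodes by a factor $s^{1/h}$. Before each step it saves the few nodes that matter to many terminals.

> **Algorithm 1: Landmarks** (input $h$, $\delta$)
>
> 1. Let $\sigma=\lceil32s^{1/h}\log n\rceil$. If $\sigma>\delta s/2$, return $U=S$.
> 2. If $h$ is even or $S=V$, let $i_0=0$ and $A_0=S$. Otherwise let $i_0=1$, and let $A_1$ be the set from Lemma 3.5.
> 3. For $i=i_0,\dots,h-2$:
>    - Compute the $\sigma$-lists for $A_i$.
>    - A node of $A_i$ joins $U$ if it is on the lists of at least $\delta s/2$ terminals.
>    - A node of $A_i$ joins $U$ if it is first on the lists of at least $\delta s/(2\sigma)$ terminals.
>    - Use Lemma 3.4 to select $A_{i+1}\subseteq A_i$ that meets every full list.
> 4. Add $A_{h-1}$ to $U$ and return $U$.

*Proof of Theorem 3.1.* If Step 1 returns, then $|U|<2\sigma/\delta$ and $d(v,U)\le R(v)$. Assume that it does not.

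**Runtime and size:** Both counts in Step 3 are computed with Lemma 3.3, so an iteration takes $O(\sigma+D\log^2n)$ rounds. The terminals have at most $\sigma s$ entries in total, and at most $s$ first entries. Hence each of the two rules adds at most $2\sigma/\delta$ nodes per iteration.

Lemma 3.4 gives $|A_{i+1}|\le|A_i|/s^{1/h}$. So $|A_{h-1}|\le s^{1/h}$ if $i_0=0$, and $|A_{h-1}|=\tilde O(s^{1/h})$ if $i_0=1$. In the latter case we also pay for Lemma 3.5.

**Correctness:** Fix $v$ and write $R=R(v)$. Let $B$ be the set of terminals within distance $R$ of $v$, so $|B|\ge\delta s$. Suppose for contradiction that $d(v,U)>(h-1)R$. Consider the statements

- $(P_i)$: $d(v,A_i)\le iR$;
- $(Q_i)$: at least $\delta s/2$ terminals $z\in B$ satisfy $d(z,A_i)\le iR$.

Let $i_0\le i\le h-2$.

*$(P_i)$ implies $(Q_{i+1})$.* Take $a\in A_i$ with $d(v,a)\le iR$. Then $a\notin U$, so fewer than $\delta s/2$ terminals list $a$. Thus at least $\delta s/2$ terminals $z\in B$ do not list it. The list of such a $z$ is full, and all its entries are within distance $d(z,a)\le(i+1)R$ of $z$. One of these entries is in $A_{i+1}$.

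*$(Q_i)$ implies $(P_{i+1})$.* Consider the first entries of the terminals given by $(Q_i)$. They are within distance $(i+1)R\le(h-1)R$ of $v$, so none of them is in $U$. Each is therefore first for fewer than $\delta s/(2\sigma)$ terminals, and there are more than $\sigma$ distinct ones. Hence the list of $v$ is full and lies within distance $(i+1)R$ of $v$. One of its entries is in $A_{i+1}$.

If $h$ is even, then $(Q_0)$ holds. If $h$ is odd and $S=V$, then $(P_0)$ holds. In the remaining case, Lemma 3.5 with $j=R$ and $\sigma\le\delta s/2$ give $(Q_1)$. In each case, alternating the two implications leads to $(P_{h-1})$. Since $A_{h-1}\subseteq U$, this is a contradiction. ∎

## 4 Applications

Let $\eta=\varepsilon/8$ and $\delta=\eta^2$, and run Algorithm 1. By Fact 3.2 with lists of length $|U|$, every node learns its distance to every landmark. By Lemma 3.3, every landmark $u$ learns $s\cdot f(u)$ and announces it to all nodes. This takes $O(|U|+D)$ rounds.

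Let $u^*$ be the landmark that minimizes $f$, with ties broken by ID. Theorem 3.1 and Fact 2.4 give
$$f(u^*)\le f(v)+(h-1)R(v)\quad\text{for all }v\in V.\tag{1}$$

### 4.1 Median and Closeness Centrality

Fewer than $\delta s$ terminals are closer to $v$ than $R(v)$. Hence $R(v)\le f(v)/(1-\delta)\le(1+\varepsilon)f(v)$, and (1) yields
$$f(u^*)\le(1+\varepsilon)h\min_v f(v).\tag{2}$$
For closeness, node $v$ outputs $g(v)=\min_{u\in U}(d(v,u)+f(u))$. Applying Fact 2.4 twice,
$$f(v)\le g(v)\le f(v)+2d(v,U)\le(1+\varepsilon)(2h-1)f(v).\tag{3}$$

### 4.2 Minimum Routing Cost Tree

We output a shortest path tree rooted in $u^*$. Combining (2) with the usual analysis of such trees would give a ratio of about $2h$. The next lemma avoids the factor two.

**Lemma 4.1.** *For every subtree $T$ that contains $S$ there is a node $m$ with*
$$f(m)+(h-1)R(m)\le(1+\varepsilon)\frac h2\,rc(T).$$

*Proof.* Root $T$ at a centroid with respect to the terminals. Then the fraction $a_e$ of terminals below an edge $e$ is at most $1/2$, and
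$$W:=rc(T)=2\sum_{e\in T}\omega(e)\,a_e(1-a_e).$$

Process the nodes from the leaves upwards. If the subtree of the current node contains at least $\eta s$ unassigned terminals, assign all of them to this node. Assign the terminals left at the end to the root.

Let $m(z)$ be the node to which $z$ is assigned, and let $c_e$ be the fraction of terminals $z$ whose path to $m(z)$ uses $e$. These terminals were unassigned after the lower endpoint of $e$ was processed. So $c_e\le\min(a_e,\eta)$. As $a_e,\eta\le1/2$, it follows that
$$c_e\le\frac{a_e(1-a_e)}{1-\eta}\le(1+2\eta)\,a_e(1-a_e),\qquad a_ec_e\le2\eta\,a_e(1-a_e).$$

Let $z,z'$ be independent uniform terminals. The first bound gives
$$\ell:=\mathbb E\,d_T(z,m(z))=\sum_e\omega(e)c_e\le(1+2\eta)\frac W2.$$
The node $m(z)$ lies below $e$ with probability $a_e-c_e$. With the second bound,
$$
\begin{aligned}
\mathbb E f(m(z))\le\mathbb E\,d_T(m(z),z')
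&=\sum_e\omega(e)\big[(a_e-c_e)(1-a_e)+(1-a_e+c_e)a_e\big]\\
&=W-\ell+2\sum_e\omega(e)a_ec_e\;\le\;(1+2\eta)W-\ell.
\end{aligned}
$$
Since $h\ge2$, we obtain
$$\mathbb E\big[f(m(z))+(h-1)\,d(z,m(z))\big]\le(1+2\eta)W+(h-2)\ell\le(1+2\eta)\frac h2W.$$

Call a node *heavy* if at least $\eta s$ terminals are assigned to it. More than $(1-\eta)s$ terminals are assigned to heavy nodes. For a heavy node $m$, let $\ell_m$ be its average distance to the terminals assigned to it. By averaging, some heavy $m$ satisfies
$$f(m)+(h-1)\ell_m\le\frac{1+2\eta}{1-\eta}\cdot\frac h2W.$$
Fewer than $\eta^2s$ terminals are closer to $m$ than $R(m)$, so $\ell_m\ge(1-\eta)R(m)$. The lemma follows because $(1+2\eta)/(1-\eta)^2\le(1-\eta)^{-4}\le1+\varepsilon$. ∎

*Proof of Theorem 1.2.* **Runtime:** We add $O(|U|+D)$ rounds to the bound of Theorem 3.1, where $\delta=\varepsilon^2/64$.

**Correctness:** The guarantees for the median and for closeness are (2) and (3). For an optimal tree $T$, Fact 2.4, inequality (1) and Lemma 4.1 give $rc(T_{u^*})\le2f(u^*)\le(1+\varepsilon)h\cdot rc(T)$. ∎

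## 5 Time Optimality

### 5.1 Networks with a Hidden Center

The construction has positive integer parameters $N,\Delta,L,H$ and a real parameter $0<\gamma\le1/2$. We require $\log N\le\Delta\le\gamma N/2$ and $H\ge2L$. Let $t=\lceil4N/(\gamma\Delta)\rceil$.

Let $C$ and $Z$ be disjoint sets of $N$ nodes each. A *wiring* is a map $x:C\times\{1,\dots,\Delta\}\to Z$. Let $\mathcal X$ be the set of wirings that take no value more than $6\Delta$ times. By a Chernoff bound, a uniform wiring fails this condition with probability at most $N2^{-6\Delta}\le1/2$.

For $x_1,\dots,x_t\in\mathcal X$, the network $G(x_1,\dots,x_t)$ consists of a core and $t$ blocks.

- The **core** contains $C$, $Z$ and a hub. The hub is joined to every node of $C\cup Z$ by a link of length $H$.
- **Block $p$** contains a copy $v^p$ of each $v\in C\cup Z$, joined to $v$ by an edge of weight one. For every pair $(c,j)$, it has a link of length $L$ between $c^p$ and its copy of $x_p(c,j)$.
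- Every node of $Z$ gets the same number of **leaves**, attached by edges of weight one. We use the smallest number for which these leaves form at least a $1-\gamma$ fraction of all nodes. They belong to the core.

In the *unweighted version*, a link is a path of unit edges. Its inner nodes belong to the same block, or to the core, as its endpoints. In the *weighted version*, a link is one edge. Parallel edges are merged.

The node set and the IDs do not depend on the wirings. Each block is joined to the rest of the network by exactly $2N$ edges, all of which end in the core. Every node is within distance $H+1+L\le2H$ of the hub, so $D\le4H$. The terminal set is either $S=Z$ or $S=V$.

**Lemma 5.1.** *Let $1\le\tau\le\gamma\Delta/(200b)$. For every deterministic algorithm there are $x,x_1,\dots,x_t\in\mathcal X$ and $r\in C$ such that:*

1. *During the first $\tau$ rounds, every core node has the same states in $G_0=G(x,\dots,x)$ and in $G_1=G(x_1,\dots,x_t)$.*
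2. *In $G_1$, at least $(1-\gamma)N$ nodes of $Z$ are within distance $L+2$ of $r$.*

*Proof.* **Choice of $x$:** For $y\in\mathcal X$, run the algorithm on $G(y,\dots,y)$ for $\tau$ rounds. Let $\pi_p(y)$ record all messages between block $p$ and the core, in both directions. There are at most $2^q$ possible records, where $q=4N\tau(b+1)\le\gamma\Delta N/25$.

For each $p$, partition $\mathcal X$ by the value of $\pi_p$. The classes of size below $|\mathcal X|2^{-q}/(2t)$ contain fewer than $|\mathcal X|/(2t)$ wirings together. So some $x$ avoids these small classes for every $p$. Let
$$F_p=\{y\in\mathcal X:\pi_p(y)=\pi_p(x)\}.$$
The hypothesis on $\tau$ gives $\gamma\Delta\ge200$, and thus $4t\le N\le2^{\gamma\Delta N/200}$. The fraction of all wirings that lie in $F_p$ is therefore at least
$$\frac{2^{-q}}{4t}\ge2^{-9\gamma\Delta N/200}>e^{-\gamma\Delta N/16}.\tag{4}$$

**Choice of $x_1,\dots,x_t$:** We choose $x_p\in F_p$ in order. For $c\in C$, let $K_c$ be the set of values $x_{p'}(c,j)$ of the wirings chosen so far. Once some $K_c$ has at least $(1-\gamma)N$ elements, we set $r=c$ and take $x_p=x$ for the remaining blocks.

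Until then, consider a uniform wiring $y$ and reveal its $\Delta N$ values one at a time. Call $y(c,j)$ *new* if it is outside $K_c$ and differs from the earlier values $y(c,j')$. Whatever was revealed before, a value is new with probability at least $\gamma-\Delta/N\ge\gamma/2$.

By a Chernoff bound, fewer than $\gamma\Delta N/4$ values are new with probability at most $e^{-\gamma\Delta N/16}$. By (4), some $x_p\in F_p$ increases $\sum_c|K_c|$ by at least $\gamma\Delta N/4$. After $t$ such steps the sum would be at least $N^2$. Hence $r$ is found, which proves the second claim.

**Indistinguishability:** We claim that in $G_1$ the core behaves as in $G_0$, and that block $p$ behaves as in $G(x_p,\dots,x_p)$. The initial states agree. Suppose the claim holds before some round. In this round the core sends to block $p$ the messages recorded in $\pi_p(x)$, and block $p$ sends those recorded in $\pi_p(x_p)$. The two records are equal. So every node receives the same messages as in the execution we compare it with, and the claim holds after the round. ∎

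### 5.2 Lower Bounds

Fix an integer $h\ge1$ and $0<\varepsilon\le1/2$, and set
$$\gamma=\frac{\varepsilon}{20(h+1)},\qquad L=\Big\lceil\frac{20}\varepsilon\Big\rceil,\qquad H=(h+1)L,\qquad\Delta=\Big\lfloor\frac16\Big(\frac{\gamma N}4\Big)^{1/h}\Big\rfloor.$$
We take $N$ large enough that $\Delta\ge\log N\ge1$. The condition $\Delta\le\gamma N/2$ then holds as well.

**Lemma 5.2.** *In $G(x,\dots,x)$, every node has at most $2\gamma s$ terminals at distance less than $H$. This includes nodes created by subdividing. If $h$ is odd, every node of $C$ has at most $2\gamma s$ terminals at distance less than $H+L$.*

*Proof.* Call a node of $C\cup Z$, together with its copies and leaves, a *site*. All blocks use the same wiring. So the links of length $L$ join each site to at most $6\Delta$ other sites.

A path of length less than $H$ from a given node to $Z$ avoids the hub. There are at most two possibilities for the first site it visits, and it then traverses at most $h$ links. The number of possible endpoints in $Z$ is thus at most
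$$2\sum_{i=0}^h(6\Delta)^i\le4(6\Delta)^h\le\gamma N.$$

A path from $C$ to $Z$ of length less than $H+L$ also avoids the hub. It uses an odd number of links, and at most $h+1$ of them. For odd $h$ it therefore uses at most $h$, and the same bound applies.

This settles $S=Z$. For $S=V$, a leaf can be that close only if its neighbor in $Z$ is. This accounts for at most $\gamma s$ leaves, and there are at most $\gamma s$ other nodes. ∎

**Lemma 5.3.** *Let $T$ be a tree with unit edges that contains $S$, and let $\rho\ge0$ be an integer. If every node of $T$ has at most $\kappa$ terminals within tree distance $\rho$, then at most $2\kappa s$ ordered pairs of terminals have tree distance at most $2\rho$.*

*Proof.* Root $T$ anywhere. For a terminal $z$, let $y$ be its ancestor at distance $\rho$, or the root if there is none. Let $z'$ be a terminal that is no deeper than $z$ and satisfies $d_T(z,z')\le2\rho$.

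If $z'$ is in the subtree of $y$, then $d_T(y,z')\le d_T(y,z)\le\rho$. Otherwise the path from $z$ to $z'$ passes through $y$, and $d_T(y,z')=d_T(z,z')-\rho\le\rho$. So each $z$ has at most $\kappa$ such partners $z'$. Counting both orders gives the claim. ∎

**Lemma 5.4.** *Suppose a deterministic algorithm approximates one of the three problems within $(1-\varepsilon)(h+1)$ on all networks $G(x_1,\dots,x_t)$, in at most $\tau_0$ rounds. Then*
$$\tau_0\ge\frac{\gamma\Delta}{200b}-O(H)=\Omega\Big(\frac{\varepsilon^2N^{1/h}}{h\log n}\Big)-O\Big(\frac h\varepsilon\Big).\tag{5}$$
*For $S$-closeness and odd $h$, this also holds for ratio $(1-\varepsilon)(h+2)$.*

*Proof.* After round $\tau_0$ we append a deterministic test whose result is broadcast to all nodes.

- For $S$-median, the result is the number of terminals at distance less than $H$ from the output node.
- For $S$-MRCT, subdivide the output tree. The result is the largest number of terminals at tree distance less than $H$ from any one of its nodes.
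- For $S$-closeness no test is needed.

The first test is a search and a sum. In the second, for $j=0,\dots,H-1$, each node tells each tree neighbor how many terminals on its own side of their edge are at tree distance exactly $j$ from it. For $j\ge1$ this is the sum of the numbers it has just received from its other tree neighbors. A global maximum completes the test. Both tests take $O(H)$ rounds.

Suppose the extended algorithm finishes within $\gamma\Delta/(200b)$ rounds. Apply Lemma 5.1 to it. In $G_1$, at least $(1-2\gamma)s$ terminals are within distance $L+3$ of $r$, and the others are within distance $4H$. So in $G_1$,
$$f(r)\le L+3+8\gamma H\le(1+0.55\,\varepsilon)L.\tag{6}$$
By Lemma 5.2 the result of the test in $G_0$ is at most $2\gamma s$. The core learns the result, so it is the same in $G_1$.

**Median:** The node $u$ output in $G_1$ has $f(u)\ge(1-2\gamma)H$. The optimum is at most $f(r)$.

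**Routing tree:** Lemma 5.3 with $\rho=H-1$ and $\kappa=2\gamma s$ shows that the tree $T$ output in $G_1$ has $rc(T)\ge(1-4\gamma)(2H-1)$. The optimum is at most $2f(r)$ by Fact 2.4.

**Closeness:** The core node $r$ gives the same output in both networks. By Lemma 5.2 this output is at least $(1-2\gamma)H$, and at least $(1-2\gamma)(H+L)$ if $h$ is odd.

We have $4\gamma\le\varepsilon/10$ and $1/(2H)\le\varepsilon/80$. By (6), the ratio in $G_1$ is in each case at least
$$\frac{1-\varepsilon/8}{1+0.55\,\varepsilon}\,(h+1)>(1-\varepsilon)(h+1).$$
For closeness and odd $h$ we may replace $h+1$ by $h+2$. This contradiction proves the inequality in (5). The asymptotic form follows from $(\gamma/4)^{1/h}\ge\varepsilon/160$. ∎

*Proof of Theorem 1.3.* Choose a constant $\varepsilon$ with $\alpha\le(1-\varepsilon)(h+1)$, or with $\alpha\le(1-\varepsilon)(h+2)$ for the last claim. Then $D=O(1)$, and (5) gives $\Omega(N^{1/h}/\log n)$ rounds.

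The unweighted version has $n=O(tN\Delta)=O(N^2)$ nodes. Taking $S=Z$ gives the first bound, and taking $S=V$ gives the second. The weighted version has $n=O(tN)=O(N^{2-1/h})$ nodes, which gives the third. ∎

*Proof of Theorem 1.1.* Let $h=\lfloor\alpha\rfloor$, so that $h<\alpha<h+1$. The lower bound is the first part of Theorem 1.3. For $h\ge2$, the upper bound is Theorem 1.2 with $(1+\varepsilon)h\le\alpha$. For $h=1$, Fact 3.2 with $A=S$ and $\sigma=s$ gives every node the exact value of $f$, and hence an exact median, in $O(s+D)$ rounds. ∎

*Proof of Theorem 1.4.* For the upper bound, apply Theorem 1.2 with $\varepsilon=1$ and $h=\lceil\log n/\log\log n\rceil$, so that $n^{1/h}\le\log n$.

For the lower bound, consider an algorithm that takes $O(D\log^an)$ rounds. Use the unweighted version with $S=V$, $\varepsilon=1/2$ and
$$h=\Big\lfloor\frac{\log N}{(a+4)\log\log N}\Big\rfloor.$$
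Then $n=O(N^2h^2)$, $D=O(\log n)$ and $N^{1/h}\ge\log^{a+4}N$. The right side of (5) is $\Omega(\log^{a+2}n)$, which exceeds the running time for large $N$. So the ratio of the algorithm is larger than $(h+1)/2=\Omega(\log n/\log\log n)$. ∎

*Proof of Theorem 1.5.* For the upper bound, apply Fact 3.2 with $A=S$ and $\sigma=\lceil s/\alpha\rceil$. A node that finds fewer than $\sigma$ terminals within distance $k$ knows the exact count. Every other node outputs $s$, which is between the count and $\alpha$ times the count.

For the lower bound, apply Lemma 5.1 to the unweighted version with $S=Z$, $\gamma=1/2$, $L=1$, $H=2$ and $\Delta=\lfloor N/(4\alpha)\rfloor$. The $3$-neighborhood of $r$ contains at most $\Delta$ terminals in $G_0$, and at least $N/2>\alpha\Delta$ in $G_1$. No output of $r$ is correct in both. ∎

## Appendix: The First Level for Odd $h$

*Proof of Lemma 3.5.* Initially $A$ is empty and all terminals are *uncovered*. We run stages $j=1,\dots,D'$ and maintain the following invariant.

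> After stage $j$, every covered terminal is within distance $j$ of $A$, and every node has fewer than $\sigma$ uncovered terminals within distance $j$.

The invariant holds for $j=0$ because $\sigma\ge2$, and it implies the claimed property of $A$. Let $\lambda=\lfloor\log n\rfloor+1$.

**Communication in stage $j$.** Let $B_v$ be the set of uncovered terminals within distance $j$ of $v$. At the start of the stage, all nodes compute their $\sigma$-lists for the uncovered terminals and exchange them with their neighbors.

If $z\in B_v\setminus\{v\}$, then the next node on a shortest path from $v$ to $z$ is within distance $j-1$ of $z$. By the invariant, this neighbor lists $z$. So $v$ learns $B_v$, and for each $z\in B_v$ it picks one relay that lists $z$. For $z=v$ the relay is $v$ itself.

To send a number to all of $B_v$, node $v$ hands it to the relays, using at most $\sigma$ messages per edge. By Lemma 3.3, every $z$ then learns the sum of the numbers sent to it. In the other direction, $z$ can announce that it has been covered. Each operation takes $O(\sigma+D)$ rounds.

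**One iteration.** Let $J=\{v:|B_v|\ge\sigma\}$. If $J$ is empty, the stage ends. Otherwise let $\mu=\sum_{v\in J}|B_v|\ge\sigma|J|$. The *degree* of a terminal $z$ in a set $J'\subseteq J$ is the number of $v\in J'$ with $z\in B_v$.

The degrees in $J$ sum to $\mu$. Hence there is a power of two $K\le n$ such that the set $Y$ of terminals with degree in $[K,2K)$ satisfies $2K|Y|\ge\mu/\lambda$. We find $K$ by global sums. Below we compute a set $J'\subseteq J$ with
$$|J'|\le12\lambda^3|J|/K\le24\lambda^4|Y|/\sigma$$
in which at least half of $Y$ has positive degree. We add $J'$ to $A$, cover $\bigcup_{v\in J'}B_v$, and update the sets $B_v$.

Every newly covered terminal is within distance $j$ of $A$, so the invariant holds when the stage ends. At least $|Y|/2$ terminals are newly covered. Summing over all iterations of all stages gives $|A|\le48\lambda^4s/\sigma$. Moreover, $\mu\le n^2$ decreases by at least $K|Y|/2\ge\mu/(4\lambda)$. Thus a stage has $O(\lambda^2)$ iterations.

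**Computing $J'$.** Let $\beta=1/(4\lambda^3)$. Assign to every possible ID a vector $\chi(v)\in\{-1,1\}^w$, where $w=O(\beta^{-2}\log n)$, such that $\langle\chi(u),\chi(v)\rangle\le\beta w$ for $u\ne v$. Such an assignment exists by Hoeffding's inequality and a union bound. All nodes use the lexicographically first one.

Start with $J'=J$ and $Y'=Y$. Perform halving steps $g=0,1,\dots$ as long as $K2^{-g}\ge3/\beta$. There are at most $\lambda-1$ steps. We maintain that after $g$ steps $|J'|\le2^{-g}|J|$, and that the degree $k_z$ of every $z\in Y'$ in $J'$ satisfies
$$k_z\ge K2^{-g}(1-1/\lambda)^g>K2^{-g}/3.$$
In particular, $k_z\ge1/\beta$ whenever a step is performed.

In a step, each $z\in Y'$ learns $k_z$ and the $w$ sums $\xi_i(z)=\sum_{v\in J':\,z\in B_v}\chi_i(v)$. They satisfy
$$\frac1w\sum_{i=1}^w\xi_i(z)^2\le k_z+\beta k_z^2\le2\beta k_z^2.$$
By Markov's inequality there is an index $i$ for which at most a fraction $2\beta\lambda^2=1/(2\lambda)$ of $Y'$ has $|\xi_i(z)|>k_z/\lambda$. We find it by global sums and remove these terminals from $Y'$. We then split $J'$ by the sign of $\chi_i$ and keep the smaller part. Each remaining $z\in Y'$ keeps degree at least $(1-1/\lambda)k_z/2$, as required.

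At the end $|Y'|\ge|Y|/2$, and all terminals of $Y'$ have positive degree. Since now $K2^{-g}<3/\beta$, we also have $|J'|\le12\lambda^3|J|/K$.

**Runtime.** There are $D'$ stages. Each consists of polylogarithmically many operations of $O(\sigma+D)$ rounds. ∎
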